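\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newlist{thmlist}{enumerate}{1}
\setlist[thmlist]{label=\textup{(\roman*)},leftmargin=2.4em,itemsep=1pt,topsep=2pt}
\newcommand{\pitem}[1]{\leavevmode\par\noindent\textup{(#1)}\enspace\ignorespaces}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\zlp}{z_{\mathrm{LP}}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\UB}{\mathrm{UB}}
\newcommand{\hZ}{\hat Z}
\newcommand{\hV}{\hat V}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\one}{\mathbf{1}}

\title{Small Backdoors and a Polynomial-Time Exact Algorithm\\ for Almost All Uniform Bin Packing Instances}
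\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic polynomial-time algorithm for bin packing that, on $n$ items with independent weights uniform between zero and the capacity, finds an optimal packing and proves it optimal with probability tending to one. The same holds for every strictly positive Lipschitz density on that interval that is symmetric about half the capacity. The reason is that these instances have small backdoors: for any fixed failure probability, the optimum is enclosed by two mixed-integer programs of equal value whose number of integer variables does not depend on $n$. We fold an instance into a random walk and round a fractional solution with no error at the main peaks of the walk. The error elsewhere costs no bin, because it can be hidden in a perturbation that barely changes the distribution of the instance. The rounding also bounds the integrality gap of any instance with integer weights in terms of the entropy of its dual solutions.
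\end{abstract}

\section{Introduction}\label{sec:intro}

In the bin packing problem, $n$ items of given weights must be placed in as few bins of capacity $c$ as possible. Its worst case is far from its observed behaviour. The linear relaxation of Gilmore and Gomory~\cite{gg} can be rounded with a loss of $O(\log^2n)$ bins~\cite{kk}, and Hoberg and Rothvoss~\cite{hr} reduced the loss to $O(\log n)$. No constant is possible: the additive gap is unbounded, every fixed additive error is NP-hard to guarantee~\cite{openai}, and gaps of order $\sqrt{\log n/\log\log n}$ occur~\cite{ripatti}. Yet exact codes solve the standard benchmarks quickly. The branch-and-price of Ataei~\cite{ataei} closes $98.9\%$ of the classical instances at the root. That work also suggests two ways to describe what the relaxation leaves open, as an entropy and as a small backdoor. We ask whether such notions can prove that a typical instance is easy.

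The classical meaning of typical is that the weights are independent and uniform on $(0,c)$, so that a statement with probability tending to one is a statement about almost all of the cube of instances. In this model the expected optimum is $n/2+\Theta(\sqrt n)$, and pairing large items with small ones comes within $O(\sqrt n)$ bins of it on average~\cite{knodel,lueker,cl}. To our knowledge, the best published polynomial-time guarantee for the model is the worst-case error $O(\log n)$. Exact algorithms are known for random knapsack problems~\cite{bv} and for random binary programs with a fixed number of constraints~\cite{ddm}. Those problems have pseudo-polynomial algorithms, whereas bin packing is strongly NP-hard.

This paper solves the uniform model exactly. Our algorithm runs in polynomial time on every input and returns a packing together with a valid lower bound. On a uniform instance the two agree with probability $1-O((\log n)^{-1/25})$ (Theorem~\ref{thm:main}). The result extends to strictly positive Lipschitz densities on $[0,c]$ that are symmetric about $c/2$, and to uniform integer weights when $c\ge n^3$. We do not assume that the relaxation, rounded up, equals the optimum. Instead we require a few sums of variables to be integers, and show that $O(\eta^{-24})$ such sums decide a large random instance with probability $1-O(\eta)$.

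The proof has three steps. First, the instance is folded at $c/2$ into a random walk, which a solution must cover from above. Widening all peaks of the walk is no more costly than adding a constant to every weight and twice that constant to the capacity, and this hardly changes the expected value of the relaxation. Hence the relaxation pays almost nothing for a safety margin away from a few main peaks. Second, a solution that is integral as seen from those peaks can be rounded with no error there and with errors within the margin elsewhere. Third, we must show that the margin is also free in integers, where an arbitrarily small fractional cost could be worth a whole bin. We create the margin by replacing a few weights $w$ with $c-w$. This leaves the distribution almost unchanged, so it cannot raise the expected integrality gap. The integer value therefore rises on average no more than the fractional one, up to a vanishing error, and being an integer it usually does not rise at all.

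Two by-products follow from the first two steps: an entropy bound on the gap of every instance with integer weights (Theorem~\ref{thm:entropy}), and an exponential tail for the gap of our random instances (Corollary~\ref{cor:tail}).

We use a number of known ideas. Folding at $c/2$ and reading the result as a walk goes back to the first analyses of the uniform model~\cite{knodel,lueker,cl}, and the study of the random optimum through dual-feasible functions to Rhee and Talagrand~\cite{rt}. Our formulation is a cumulative form of the one-cut model of Dyckhoff~\cite{dyckhoff}. Its dual solutions lie in the cone of nondecreasing superadditive functions by which Ataei~\cite{ataei} characterizes fractional dominance. The rounding combines the vertex argument of Beck and Fiala~\cite{bf} with the blocks used for the discrepancy of permutations~\cite{bohus}, which Eisenbrand, P\'alv\"olgyi and Rothvo{\ss}~\cite{epr} connected to bin packing. Backdoors come from satisfiability and integer programming~\cite{wgs,dilkina}, and our estimate for a walk below a curve follows the optional stopping method used in~\cite{dsw}. Our contributions are the bound on the cost of widening the peaks, the rounding whose error depends on the rank of a row, and the passage from fractional to integer stability.

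Section~\ref{sec:fold} sets up the folded formulation and Section~\ref{sec:round} rounds it; both are deterministic. Section~\ref{sec:random} studies random instances, and Section~\ref{sec:algo} gives the algorithm and the main theorem. Section~\ref{sec:conclusion} discusses what remains open. One longer estimate is proved in Appendix~\ref{app:proofs}.

\section{Folded Formulation}\label{sec:fold}

In this section an instance becomes a step function, and a packing becomes a cover of that function by columns with three steps each. We then move the formulation to a grid.

An instance has $n$ items with real weights $w_i\in(0,c]$, and $u=c/2$ is its half-capacity. We write $z^*$ for the optimal number of bins and $\zlp$ for the value of the Gilmore--Gomory relaxation, which covers each item fractionally by patterns, the multisets of items of total weight at most $c$. Forbidding repeated items in a pattern can only raise $\zlp$, so our upper bounds on $z^*-\zlp$ hold for that version too. Brackets $[\cdot]$ denote indicators, $[x]_+=\max(x,0)$, and $\log$ is the natural logarithm.

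An item with $w_i\le u$ is small, and has position $y_i=w_i$ and sign $\xi_i=1$. Any other item is large, and has position $y_i=c-w_i$ and sign $\xi_i=-1$. Let $n_L$ be the number of large items. The profile of the instance is
\[
 D(t)=\sum_{i=1}^n\xi_i\,[y_i\ge t],\qquad 0<t\le u .
\]
There are two kinds of columns, each given by three sizes.
\begin{itemize}
\item A cut $(x,y;z)$ has outputs $x,y>0$ and input $z$, with $x+y\le z\le u$. It costs $0$ and supplies $[x\ge t]+[y\ge t]-[z\ge t]$ at $t$.
\item A bin column $(x,y,z)\in[0,u]^3$ has $x+y+z\le2u$. It costs $1$ and supplies $[x\ge t]+[y\ge t]+[z\ge t]$ at $t$.
\end{itemize}
A cover of $D$ gives nonnegative multiplicities $\lambda$ to finitely many columns so that the total supply is at least $D(t)$ for all $t\in(0,u]$. Let $V(D)$ be the infimum of the cost over all covers, and $Z(D)$ the minimum over integer covers. Neither changes when the weights and the capacity are scaled together.

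\begin{lemma}[Folding]\label{lem:fold}
Every instance satisfies the following.
\begin{thmlist}
\item $z^*=n_L+Z(D)$.
\item $\zlp=n_L+V(D)$.
\end{thmlist}
\end{lemma}

\begin{proof}
\pitem{i} Take a packing. In each bin, start with every small item as a group, and merge two groups of weights $x,y$ as long as $x+y\le u$, recording the cut $(x,y;x+y)$. At $t$ these cuts supply the number of small items of weight at least $t$, less the number of final groups of weight at least $t$. A bin with a large item ends with at most one group, whose weight is at most the position of that item. Any other bin ends with at most three groups, since four would form two pairs each heavier than $u$, and we record these groups as a bin column. This is an integer cover, so $Z(D)\le z^*-n_L$.

Conversely, take an integer cover. Call offers the positions of the large items, the outputs of the cuts and the sizes in the bin columns. Call requests the weights of the small items and the inputs of the cuts. For every $t>0$ there are at least as many offers as requests of size at least $t$, so each request can be matched to its own offer of no smaller size. Send each small item to its offer. Whenever that offer is an output of a cut, continue to the offer matched to the input of the cut. Sizes increase strictly along this route, so it ends at a large item or a bin column. By induction on size, the items passing through an offer weigh at most its size. We thus obtain a packing with one bin for each large item and one for each bin column.
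\pitem{ii} On a fixed finite set of columns, both relaxations are linear programs with integer data, so rational solutions suffice. Multiply a rational solution of either one by a common denominator $k$. Apply part (i) to the instance with $k$ copies of every item, whose profile is $kD$, and divide by $k$. This gives a solution of the other relaxation and proves both inequalities.
\end{proof}

Now scale the instance so that $u=m$ is an integer. Cell $j$ is the interval $(j-1,j]$, and the grid profile is the vector
\[
 M_j=\max_{t\in(j-1,j]}D(t),\qquad 1\le j\le m .
\]
For $P\in\R^m$, let $\hZ(P)$ and $\hV(P)$ be the least integer and fractional costs of supplying at least $P_j$ at every row $t=j$, using only columns with integer sizes. The half-capacity in these programs is always the length of $P$. Such a column has constant supply on each cell, so
\begin{equation}\label{eq:grid}
 Z(D)\le\hZ(M),\qquad V(D)\le\hV(M).
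\end{equation}
Both are equalities when the weights are integers, because the proof of Lemma~\ref{lem:fold} then records only integer sizes.

By linear programming duality, $\hV(P)=\max_{\mu\in\mathcal D}\mu^\top P$. Here $\mathcal D$ consists of the vectors $\mu\ge0$ whose partial sums $f(x)=\sum_{j\le x}\mu_j$ satisfy $f(x)+f(y)\le f(z)$ on cuts and $f(x)+f(y)+f(z)\le1$ on bin columns. In particular $\hV$ is nondecreasing, convex and positively homogeneous. The column $(m,m,0)$ and superadditivity give
\begin{equation}\label{eq:mass}
 f(m)\le\frac12,\qquad f(d)\le\frac{f(m)}{\lfloor m/d\rfloor}\le\frac dm\quad(1\le d\le m).
\end{equation}

Inequality~\eqref{eq:grid} has a converse, which holds even when the peaks of the profile are widened. For an integer $r\ge0$, the dilation of $M$ is $M^r_j=\max_{|i-j|\le r}M_i$. To trim an instance by $e$, delete the items of position at most $e$, subtract $e$ from the other weights, and subtract $2e$ from the capacity. The trimmed instance has half-capacity $u-e$ and profile $t\mapsto D(t+e)$.

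\begin{lemma}[Dilation]\label{lem:dilation}
Let $e=3r+3$, let an instance of half-capacity $m+e$ have profile $D$, and let $M$ be the grid profile of this instance trimmed by $e$. Then $\hZ(M^r)\le Z(D)$ and $\hV(M^r)\le V(D)$.
\end{lemma}

\begin{proof}
Take a cover of $D$ and subtract $e$ from every size. The resulting triples supply at least $D(t+e)$ at each $t\in(0,m]$. Delete every cut that now has a nonpositive output, since its supply is nowhere positive on $(0,m]$. Each remaining cut has $x+y\le z-e$, and we replace it by
\[
 (\lceil x\rceil+r,\ \lceil y\rceil+r;\ \lfloor z\rfloor-r).
\]
This is a cut, because its outputs sum to less than $x+y+2r+2\le z-r-1$. Each bin column now has $x+y+z\le2m-e$. Replace each positive size $x$ in it by $\min(m,\lceil x\rceil+r)$ and each other size by $0$. The new sizes sum to at most $2m$: if all three were positive the sum grew by less than $e$, and otherwise at most two are nonzero.

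Let $|i-j|\le r$ and $t\in(i-1,i]$. An output or bin size that was at least $t$ is now at least $j$. An input that is now at least $j$ was at least $j+r\ge t$. So the new supply at $j$ is at least $D(t+e)$ for all such $t$, and hence at least $M^r_j$. The cost and the integrality of the cover are unchanged.
\end{proof}

Trimming an instance of half-capacity $m$ by $3$ gives the grid profile $M^-=(M_4,\dots,M_m)$. The case $r=0$ of the lemma and inequality~\eqref{eq:grid} therefore give
\begin{equation}\label{eq:sandwich}
 \hZ(M^-)\;\le\;z^*-n_L\;\le\;\hZ(M).
\end{equation}

\section{Entropic Rounding}\label{sec:round}

Since a column has only three steps, a cover can be rounded by linear algebra alone. We choose an order of the rows in advance, and the error in a row is logarithmic in its rank. A few rows can be kept free of error at the price of a few integer variables.

\begin{definition}[Backdoor program]
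Let $Q\subseteq\{1,\dots,m\}$. The signature of a column consists of its cost and its supplies at the rows of $Q$. A cover is $Q$-integral if, for every nonzero signature, the multiplicities of the columns with that signature sum to an integer. The least cost of a $Q$-integral cover of $P$ is $\hZ_Q(P)$.
\end{definition}

The value $\hZ_Q(P)$ is an integer, is nondecreasing in $P$, and lies between $\hV(P)$ and $\hZ(P)$. Padding with the column $(0,0,0)$ shows that $\hZ_\emptyset(P)=\lceil\hV(P)\rceil$. The rows of $Q$ split the sizes into $|Q|+1$ intervals, and a signature is determined by the kind of the column and the intervals of its three sizes. So $\hZ_Q(P)$ is the value of a mixed-integer program with $O(m^3)$ continuous variables and at most $2(|Q|+1)^3$ integer variables.

\begin{theorem}[Ranked rounding]\label{thm:round}
Let $\rk$ be a permutation of $\{1,\dots,m\}$, and let $h\ge0$ satisfy $h_j\ge64\log_2(8\rk(j))$ for all $j\notin Q$. Then, for every $P\in\R^m$,
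\[
 \hZ_Q(P)\;\le\;\hZ(P)\;\le\;\hZ_Q(P+h).
\]
A rational $Q$-integral cover of $P+h$ can be turned in polynomial time into an integer cover of $P$ of the same cost.
\end{theorem}

\begin{proof}
Let $\lambda$ be a $Q$-integral cover of $P+h$. We change it in rounds, never touching a coordinate that is already an integer. Suppose that $F\ge1$ coordinates are fractional. List the $3F$ sizes of their columns in nonincreasing order, with a minus sign for the input of a cut and a plus sign otherwise. The change of supply at any row is the signed sum of the changes of $\lambda$ along a prefix of this list. Keep each fractional coordinate between its floor and its ceiling, and require that the following do not change:
\begin{itemize}
\item the sum of $\lambda$ over each nonzero signature;
\item the signed sum along each prefix whose length is a multiple of $24$;
\item the supply at each row of rank at most $F/8$.
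\end{itemize}
A nonzero signature with one fractional coordinate has at least two, so there are at most $F/2+F/8+F/8=3F/4$ nontrivial equations. They define a polytope containing $\lambda$, and we move to one of its vertices. The vertex is $Q$-integral and has at most $3F/4$ fractional coordinates.

After logarithmically many rounds $\lambda$ is an integer vector. The first group of equations preserves the cost and the supplies on $Q$. By the second, any other supply changes by at most $23$ in a round. By the third, row $j$ changes only in rounds with $F<8\rk(j)$. Its total change is thus at most
\[
 23\bigl(1+\log_{4/3}(8\rk(j))\bigr)\le64\log_2(8\rk(j)),
\]
so the final vector covers $P$. Each round finds a vertex of a system with small integer coefficients and adds polynomially many bits to $\lambda$.
\end{proof}

From now on, $L$ is the least even integer with $L\ge64\log_2(8m)$. Taking $Q=\emptyset$ and $h=L\one$, and using~\eqref{eq:mass}, we get
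\begin{equation}\label{eq:loggap}
 0\le\hZ(P)-\hV(P)\le L/2+1\le L .
\end{equation}
Optimizing over the ranking replaces the logarithm by an entropy. For $\mu\in\mathcal D$ let $H(\mu)=\sum_j\mu_j\log_2(1/\mu_j)$.

\begin{theorem}[Entropy bound]\label{thm:entropy}
For every $P\in\R^m$,
\[
 \max_{\mu\in\mathcal D}\mu^\top P\;\le\;\hZ(P)\;\le\;\max_{\mu\in\mathcal D}\bigl\{\mu^\top P+64H(\mu)\bigr\}+97 .
\]
\end{theorem}

\begin{proof}
The left side is $\hV(P)$. Let $q$ be a positive probability vector on the rows, and rank them by nonincreasing $q_j$, so that $\rk(j)\le1/q_j$. Theorem~\ref{thm:round} with $Q=\emptyset$ and $h_j=192+64\log_2(1/q_j)$, together with $\sum_j\mu_j\le1/2$, gives
\begin{equation}\label{eq:kraft}
 \hZ(P)\le97+\max_{\mu\in\mathcal D}\Bigl\{\mu^\top P+64\sum_j\mu_j\log_2(1/q_j)\Bigr\}.
\end{equation}
The expression in braces is linear in $\mu$ and convex and continuous in $q$, and $\mathcal D$ is compact and convex. By the minimax theorem~\cite{sion}, the infimum over $q$ may be moved inside the maximum. For each $\mu$ there is a positive probability vector $q\ge\mu$, for which the sum is at most $H(\mu)$.
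\end{proof}

For an instance with integer weights and capacity, doubled if $c$ is odd, $\hZ(M)-\hV(M)$ equals $z^*-\zlp$. A large gap therefore requires a nearly optimal dual function whose increments are spread over many sizes.

\section{Random Profiles}\label{sec:random}

We now show that on a random instance the grid loses nothing with high probability, and that the relaxation is almost indifferent to a margin that vanishes at the main peaks of the profile.

An instance is called balanced if the ratios $w_i/c$ are independent with a density $\rho$ on $(0,1)$ such that
\[
 \rho(x)=\rho(1-x),\qquad|\log\rho(x)-\log\rho(x')|\le\Lambda|x-x'| .
\]
The uniform model is the case $\Lambda=0$, and in general $e^{-\Lambda}\le\rho\le e^\Lambda$. By symmetry, the signs are independent fair coins, independent of the positions. The letter $C$ denotes constants that depend only on $\Lambda$ and may change from line to line. Throughout, the instance is balanced, $n$ is large in terms of $\Lambda$, and the half-capacity is an integer $m$ with
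\begin{equation}\label{eq:scale}
 \tfrac12n^{3/4}\le m\le2n^{3/4},\qquad\ell=n/m .
\end{equation}

Order the items by decreasing position, and let $S_k$ be the sum of the first $k$ signs. Then $S$ is a simple random walk. If $k_j$ items have position above $j$, then almost surely
\begin{equation}\label{eq:walk}
 M_j=\max\{S_k:\ k_j\le k\le k_{j-1}\}.
\end{equation}
By~\eqref{eq:mass} and Doob's inequality, $\E\hV(M^r)\le\frac12\E\max_kS_k\le\sqrt n$ for every $r$. The positions are called regular if every cell holds between $e^{-\Lambda}\ell/2$ and $2e^\Lambda\ell$ of them. By the Chernoff bound this fails with probability at most $1/n$.

For $0<\delta<1$, trim the instance by $\delta u$, rescale it to half-capacity $m$, and denote its grid profile by $M(\delta)$. On the ratios $w_i/c$ this operation is a magnification about $1/2$ by the factor $1/(1-\delta)$. Each item is either deleted or lands at $x\in(0,1)$ with the symmetric sub-probability density
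\begin{equation}\label{eq:trimdensity}
 \rho_\delta(x)=(1-\delta)\,\rho\bigl(\tfrac12+(1-\delta)(x-\tfrac12)\bigr),
 \qquad e^{-\Lambda\delta}\le\frac{\rho_\delta(x)}{(1-\delta)\rho(x)}\le e^{\Lambda\delta}.
\end{equation}
Given their number, the surviving items form a balanced instance with the same $\Lambda$.

\begin{theorem}[Cost of dilation]\label{thm:cost}
For every integer $r\ge0$ and $0<\delta<1$ we have the following.
\begin{thmlist}
\item $\E\hV(M^r)-\E\hV(M(\delta)^r)\le C\delta\sqrt n$.
\item $\E[\hV(M^r)-V(D)]\le C(r+1)\sqrt n/m$.
\end{thmlist}
\end{theorem}

\begin{proof}
\pitem{i} As a function of the profile, $\hV(M^r)$ is convex and positively homogeneous. Let $\phi_k$ be its mean for $k$ items drawn from $\rho$, with $m$ fixed. Summing the profiles obtained from $k+1$ items by omitting one item gives $k$ times their profile. Hence $k\phi_{k+1}\le(k+1)\phi_k$, and $\phi_k\ge(k/n)\phi_n$ for $k\le n$.

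Put $p=(1-\delta)e^{-\Lambda\delta}$. By~\eqref{eq:trimdensity}, each of the $n$ items can be generated, after trimming, as follows. With probability $p$ it is drawn from $\rho$, and otherwise it is absent or drawn from another symmetric law. By Jensen's inequality applied to their signs, removing the items of the second kind does not increase the mean. With $B$ binomial with parameters $n$ and $p$, we get $\E\hV(M(\delta)^r)\ge\E\phi_B\ge p\phi_n$. Finally, $(1-p)\phi_n\le C\delta\sqrt n$.
\pitem{ii} Let $e=3r+3$ and $\delta=e/(m+e)$. Lemma~\ref{lem:dilation}, applied to the instance scaled to half-capacity $m+e$, gives $V(D)\ge\hV(M(\delta)^r)$. Now use part (i).
\end{proof}

Dilation raises a typical row by about $\sqrt{n}\,(r/m)^{1/2}$, but raises the relaxation by only $O(\sqrt n\,r/m)$. We exploit this difference below. First we show that the two ends of~\eqref{eq:sandwich} are usually equal.

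\begin{theorem}[Exactness of the grid]\label{thm:gridexact}
$\E[\hZ(M)-\hZ(M^-)]\le Cn^{-1/12}\log n$.
\end{theorem}

\begin{proof}
Trim the instance by $3$, rescale it to half-capacity $m+3$, and trim it by $3$ again. The result has grid profile $M(\delta)$ with $\delta=6/(m+3)$. By~\eqref{eq:grid} and Lemma~\ref{lem:dilation}, $\hZ(M^-)\ge\hZ(M(\delta))$. Write $\hZ=\hV+\Gamma$, where $0\le\Gamma\le L$ by~\eqref{eq:loggap}. Theorem~\ref{thm:cost} bounds the difference of the means of $\hV$ by $C\sqrt n/m$, so it remains to compare the means of $\Gamma$.

Let $\gamma_k$ be the mean of $\Gamma$ for $k$ items drawn from $\rho$, with $m$ fixed. Let $N$ be the number of items that survive both trimmings, so that $\E[n-N]\le Cn/m$. Given $N$, they are independent with a density $(1+O(1/m))\rho$. The chi-square divergence of their joint law from that of $N$ draws from $\rho$ is at most $(1+C/m^2)^n-1\le Cn/m^2$. Therefore
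\begin{equation}\label{eq:gammaN}
 \E\Gamma(M(\delta))\ge\E\gamma_N-CL\sqrt n/m .
\end{equation}

We claim that $\gamma_{k+1}\le\gamma_k+CLn^{-1/3}$ for $n/2\le k<n$. Let $d=\lceil mn^{-1/3}\rceil$, and call an item heavy if it is large and has position at most $d$. This has probability $p\ge n^{-1/3}/C$. To $k$ random items add, at a uniformly random index, one item conditioned to be heavy. The new item lowers each of the first $d$ rows by at most $1$ and leaves the others unchanged. So $\hZ$ does not rise, $\hV$ falls by at most $d/m$ by~\eqref{eq:mass}, and $\Gamma$ rises by at most $d/m$. With respect to $k+1$ draws from $\rho$, the enlarged instance has density $B/((k+1)p)$, where $B$ is the number of heavy items. This density differs from $1$ by at most $((k+1)p)^{-1/2}\le Cn^{-1/3}$ in mean, and the claim follows.

Thus $\gamma_n-\gamma_N\le CLn^{-1/3}(n-N)$, which is also true for $N<n/2$ because $\gamma_n\le L$. Taking means and using~\eqref{eq:gammaN} and~\eqref{eq:scale} completes the proof.
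\end{proof}

The depth of a row measures how far it is from being a main peak. It is
\[
 s_j=\max_i\frac{M_i-M_j}{b(|i-j|)}\ge0,\qquad
 b(r)=\bigl\lceil\sqrt\ell\,\max(1,r^{3/4}m^{-1/4})\bigr\rceil .
\]
The exponent $3/4$ lies between the exponent $1/2$ of the fluctuations of the walk and the exponent $1$ of the cost of dilation. Let $\nu(x)$ be the number of rows of depth at most $x$. A highest row has depth $0$, so $\nu(x)\ge1$ for $x\ge0$.

\begin{proposition}[Depth]\label{prop:depth}
The depths have the following properties.
\begin{thmlist}
\item $\E[\hV(M+\eta s)-\hV(M)]\le C\eta$ for $0<\eta\le2$.
\item $\E\nu(x)\le Cx^6$ for $x\ge1$.
\end{thmlist}
\end{proposition}

\begin{proof}
\pitem{i} For the integers $k\ge0$ with $2^k\le2m^{2/3}$, let $r_k=\lfloor2^km^{1/3}\rfloor$ and $\omega_k=2^{1-3k/4}/\sqrt\ell$. If $k$ is least with $|i-j|\le r_k$, then $b(|i-j|)\ge1/\omega_k$. Hence $s\le\sum_k\omega_k(M^{r_k}-M)$. Since $\eta\sum_k\omega_k\le10/\sqrt\ell\le1$, the vector $M+\eta s$ lies below a convex combination of $M$ and its dilations, and so
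\[
 \hV(M+\eta s)-\hV(M)\le\eta\sum_k\omega_k\bigl(\hV(M^{r_k})-\hV(M)\bigr).
\]
By~\eqref{eq:grid} and part (ii) of Theorem~\ref{thm:cost}, the mean of the right side is at most
\[
 C\eta\sum_k\frac{2^{-3k/4}}{\sqrt\ell}\cdot\frac{2^km^{1/3}\sqrt n}{m}
 =C\eta\,m^{-1/6}\sum_k2^{k/4}\le C\eta .
\]
\pitem{ii} This is an estimate for the walk alone, proved in Appendix~\ref{app:proofs}.
\end{proof}

A margin proportional to the depth is therefore cheap, and only a bounded number of rows, on average, have bounded depth. This already controls the gap of the relaxation.

\begin{corollary}[Tail of the gap]\label{cor:tail}
A balanced instance of any size satisfies $\Prob(z^*-\zlp>t)\le Ce^{-t/C}$ for all $t\ge0$.
\end{corollary}

\begin{proof}
Bounded $n$ is absorbed in $C$. For $0<\eta\le1$ let $\Phi=\sum_j2^{-\eta s_j/64}\ge1$. Inequality~\eqref{eq:kraft} with $q_j=2^{-\eta s_j/64}/\Phi$ gives
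\[
 z^*-\zlp\le97+\bigl(\hV(M)-V(D)\bigr)+\bigl(\hV(M+\eta s)-\hV(M)\bigr)+32\log_2\Phi .
\]
The two differences are nonnegative, with means at most $Cn^{-1/4}$ and $C\eta$. Moreover $\E\Phi\le\sum_{i\ge0}2^{-i}\E\nu(64(i+1)/\eta)\le C\eta^{-6}$. By Markov's inequality, the gap exceeds $99+224\log_2(1/\eta)$ with probability at most $C\eta+Cn^{-1/4}$. The gap is always $O(\log n)$~\cite{hr}, so only $t\le C\log n$ matters, and there $n^{-1/4}\le e^{-t/C}$.
\end{proof}

\section{Certified Backdoors}\label{sec:algo}

To obtain the optimum itself, we protect the rows at which the cheap margin is too small to absorb the rounding error. We show that there are few such rows and that the margin usually leaves the value of the backdoor program unchanged.

Fix $0<\eta\le1$ and an offset $\theta\in\{0,1/n,\dots,(n-1)/n\}$. Set $g_0=L$, $g_{m+1}=0$ and, for $1\le j\le m$,
\begin{equation}\label{eq:margin}
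 g_j=\min\bigl\{L,\ 2\lfloor[\eta s_j-\theta]_+\rfloor\bigr\},\qquad h_j=\min(g_{j-1},g_j,g_{j+1}).
\end{equation}
Rank the rows by nondecreasing $h_j$, with ties broken by index, and let
\begin{equation}\label{eq:backdoor}
 Q=\{j:\ h_j<64\log_2(8\rk(j))\}.
\end{equation}
Both $h$ and $Q$ are determined by $g$, and they satisfy the hypothesis of Theorem~\ref{thm:round} on every instance.

\begin{lemma}[Size of the backdoor]\label{lem:size}
For every offset, $\Prob(|Q|>\eta^{-8})\le C\eta$.
\end{lemma}

\begin{proof}
Let $K=\eta^{-8}$. If $|Q|>K$, some row of $Q$ has rank $k>K$, and then $k$ rows have $h_j<x$, where $x=64\log_2(8k)\le L$. Each of them, except possibly row $m$, is within distance one of a row $i$ with $g_i<x$, and such a row has $\eta s_i\le x/2+2\le x$. Hence $k\le3\nu(x/\eta)+1\le4\nu(x/\eta)$. If $2^aK<k\le2^{a+1}K$, it follows that
\[
 \nu\bigl(64\log_2(2^{a+4}K)/\eta\bigr)\ge2^{a-2}K .
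\]
By Proposition~\ref{prop:depth} and Markov's inequality, this happens for some integer $a\ge0$ with probability at most $C\eta^2\sum_a2^{-a}(a+4+\log_2K)^6\le C\eta$.
\end{proof}

The next theorem is the central step. It turns the fractional bound of Proposition~\ref{prop:depth} into the same bound for an integer-valued program.

\begin{theorem}[Integer stability]\label{thm:stable}
Let $1/\log n\le\eta\le1$, and let the offset be uniform and independent of the instance. Then
\[
 \E\bigl[\hZ_Q(M+h)-\hZ_Q(M)\bigr]\le C\eta .
\]
\end{theorem}

\begin{proof}
Call row $j$ shallow if $\eta s_j\le L$. Every other row has $g_j=L$. Let $\mathcal G$ be the event that
\begin{itemize}
\item the positions are regular, and the signs in each cell sum to at most $\sqrt\ell\log n$ in absolute value;
\item at most $n^{1/16}$ rows are shallow;
\item for no shallow row is $\eta s_j-\theta$ within $L/\sqrt\ell$ of an integer.
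\end{itemize}
The first condition fails with probability at most $2/n$, by Hoeffding's inequality. The second fails with probability at most $C(L/\eta)^6n^{-1/16}$, by Proposition~\ref{prop:depth}. Given the second, the random offset violates the third with probability at most $n^{1/16}(2L/\sqrt\ell+1/n)$. As $\sqrt\ell$ has order $n^{1/8}$,
\[
 \Prob(\mathcal G^c)\le C\varepsilon,\qquad\text{where }\varepsilon=n^{-1/16}(\log n)^{12}.
\]
On $\mathcal G$ we change the sign vector $\xi$ into a vector $\xi'$, keeping the positions and the offset. Primes denote the quantities computed from $\xi'$. We check that the change creates the margin, that it preserves $Q$, and that it nearly preserves the distribution.

\pitem{a} For $0\le j\le m$ let $G_j=\min(g_j,g_{j+1})$. These are even integers, and $G_m=0$. For $1\le j\le m$ put $\kappa_j=(G_{j-1}-G_j)/2$. In cell $j$, flip a uniformly random set of $\kappa_j$ minus signs if $\kappa_j>0$, and of $-\kappa_j$ plus signs if $\kappa_j<0$, independently over the cells. On $\mathcal G$ there are enough signs of each kind, since $|\kappa_j|\le L/2$.

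At index $k_j$ the difference $S'-S$ equals $\sum_{i>j}2\kappa_i=G_j$. Across cell $j$ it moves monotonically from $G_j$ to $G_{j-1}$, and both values lie in $[h_j,g_j]$. By~\eqref{eq:walk},
\begin{equation}\label{eq:between}
 M+h\;\le\;M'\;\le\;M+g\;\le\;M+2\eta s .
\end{equation}

\pitem{b} Since $0\le M'_j-M_j\le L$ and $b\ge\sqrt\ell$, we have $|s'_j-s_j|\le L/\sqrt\ell\le1$. A row that is not shallow has $\eta s'_j-\theta>L-2\ge L/2$, so $g'_j=L=g_j$. A shallow row has $g'_j=g_j$ by the third condition of $\mathcal G$. Hence $g'=g$ and $Q'=Q$. In particular, the numbers $\kappa_j$ can be computed from $\xi'$.

\pitem{c} Condition on the positions and the offset, and let $\zeta$ be a possible value of $\xi'$. By step (b), $\zeta$ determines $\kappa_j$. It therefore also determines the number $a_j$ of plus signs that $\xi$ had among the $\ell_j$ items of cell $j$. If $\kappa_j>0$, the signs of $\zeta$ in this cell can arise from $\binom{a_j+\kappa_j}{\kappa_j}$ sign patterns, from each with probability $1/\binom{\ell_j-a_j}{\kappa_j}$. The sum of these probabilities is
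\[
 \prod_{i=1}^{\kappa_j}\frac{a_j+i}{\ell_j-a_j-i+1}\le\Bigl(1+\frac{C\log n}{\sqrt\ell}\Bigr)^{L/2},
\]
by the first condition of $\mathcal G$. The case $\kappa_j<0$ is symmetric, and for $\kappa_j=0$ the sum is $1$. Now $\kappa_j\ne0$ only if $j=m$ or $j$ is within distance one of a shallow row, which leaves at most $3n^{1/16}+1$ cells. Every $\xi$ has probability $2^{-n}$, so multiplying over the cells gives
\begin{equation}\label{eq:density}
 \Prob(\mathcal G,\ \xi'=\zeta)\le2^{-n}\exp\bigl(Cn^{1/16}L\log n/\sqrt\ell\bigr)\le(1+C\varepsilon)\,2^{-n}.
\end{equation}

\pitem{d} For any sign vector let $\Delta(\xi)=\hZ_Q(M)-\hV(M)$, with $M$ and $Q$ computed from that vector. By~\eqref{eq:loggap}, $0\le\Delta\le L$. On $\mathcal G$, inequality~\eqref{eq:between} and $Q'=Q$ give
\[
 \hZ_Q(M+h)-\hZ_Q(M)\le\hZ_{Q'}(M')-\hZ_Q(M)
 \le\Delta(\xi')-\Delta(\xi)+\hV(M+2\eta s)-\hV(M).
\]
By~\eqref{eq:density}, $\E[\Delta(\xi');\mathcal G]\le\E\Delta(\xi)+CL\varepsilon$, while $\E[\Delta(\xi);\mathcal G]\ge\E\Delta(\xi)-CL\varepsilon$. The last difference in the display is nonnegative and has mean at most $C\eta$, by Proposition~\ref{prop:depth}. Outside $\mathcal G$ the left side is at most $L/2$, because $L/2$ columns $(m,m,0)$ supply $h$. The mean in the theorem is therefore at most $C\eta+CL\varepsilon$, and $L\varepsilon\le C/\log n\le C\eta$.
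\end{proof}

Algorithm~\ref{alg:main} puts the parts together. It obtains a packing from $M$ with its margin, and a lower bound from $M^-$ without one. It tries every offset, so it uses no randomness, and it does not need to know $\rho$. It reads the weights only to determine the signs, sort the positions and locate them in the cells, which for real weights we count as unit-cost operations.

\begin{algorithm}[ht]
\caption{Backdoor packing with parameter $\eta$}\label{alg:main}
\begin{algorithmic}[1]
\State scale the instance to half-capacity $m=\lceil n^{3/4}\rceil$ and compute $M$
\State start with one item per bin, $\UB\gets n$ and $\LB\gets n_L$
\For{each offset of the instance}
 \State compute $h$ and $Q$ by~\eqref{eq:margin} and~\eqref{eq:backdoor}
 \If{$|Q|\le\eta^{-8}$}
  \State solve $\hZ_Q(M+h)$ and round the solution by Theorem~\ref{thm:round}
  \State turn it into a packing by Lemma~\ref{lem:fold}, and keep it if it improves $\UB$
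 \EndIf
\EndFor
\State trim the instance by $3$, leaving $N$ items and the grid profile $M^-$
\For{each of the $N$ offsets of the trimmed instance}
 \State compute its margin $h^-$ and its set $Q^-$, with $(N,m-3)$ in place of $(n,m)$
 \If{$|Q^-|\le\eta^{-8}$} $\LB\gets\max\{\LB,\ n_L+\hZ_{Q^-}(M^-)\}$ \EndIf
\EndFor
\State \Return the packing, $\UB$ and $\LB$
\end{algorithmic}
\end{algorithm}

We use the theorem of Lenstra~\cite{lenstra}, with the running time of Kannan~\cite{kannan}: a rational mixed-integer program with $p$ integer variables can be solved exactly in time $p^{O(p)}$ times a polynomial in its encoding length.

\begin{theorem}[Exact solution]\label{thm:main}
Let $\eta$ be the reciprocal of an integer, with $2/\log n\le\eta\le1$. Algorithm~\ref{alg:main} has the following properties.
\begin{thmlist}
\item On every instance it returns a packing with $\UB$ bins and a bound $\LB\le z^*$. It solves at most $2n$ mixed-integer programs of polynomial size, each with at most $16\eta^{-24}$ integer variables, and its other work is polynomial.
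\item On a balanced instance, $\Prob(\LB\ne\UB)\le C\eta$.
\item With $1/\eta=\lfloor(\log n)^{1/25}\rfloor$ it runs in polynomial time on every instance. On a balanced instance it then returns $\LB=z^*=\UB$ with probability at least $1-C(\log n)^{-1/25}$.
\item The probability bounds also hold for independent weights uniform on $\{1,\dots,c\}$, for every integer $c\ge n^3$.
\end{thmlist}
\end{theorem}

\begin{proof}
\pitem{i} The lower bound is valid because $\hZ_{Q^-}(M^-)\le\hZ(M^-)\le z^*-n_L$, by~\eqref{eq:sandwich}. Theorem~\ref{thm:round} and Lemma~\ref{lem:fold} give a packing with at most $n_L+\hZ_Q(M+h)$ bins. Each program has at most $2(\eta^{-8}+1)^3\le16\eta^{-24}$ integer variables.

To see that the packing is built in polynomial time, we bound the number of columns in the integer cover, counted with multiplicity. It has at most $n+L$ bin columns. Sum its row inequalities with the weights $2j-1$. A cut contributes $x^2+y^2-z^2\le-2$, a bin column contributes at most $3m^2$, and the total is at least $-nm^2$. So there are $O(nm^2)$ cuts.

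\pitem{ii} Bounded $n$ is absorbed in $C$. Since $\E[n-N]\le Cn/m$, we have $N\ge n/2$ except with probability $C/m$. Given such an $N$, the trimmed instance is balanced, the pair $(N,m-3)$ satisfies~\eqref{eq:scale}, and $\eta\ge1/\log N$. Lemma~\ref{lem:size} and Theorem~\ref{thm:stable} therefore apply to both instances.

Choose one offset for each instance uniformly at random. Except with probability $C\eta$, both $Q$ and $Q^-$ pass the size test. In that case, using $\hZ_Q(M)\le\hZ(M)$ and $\hZ(M^-)\le\hZ_{Q^-}(M^-+h^-)$,
\begin{align*}
 \UB-\LB&\le\hZ_Q(M+h)-\hZ_{Q^-}(M^-)\\
 &\le\bigl(\hZ_Q(M+h)-\hZ_Q(M)\bigr)+\bigl(\hZ(M)-\hZ(M^-)\bigr)\\
 &\qquad+\bigl(\hZ_{Q^-}(M^-+h^-)-\hZ_{Q^-}(M^-)\bigr).
\end{align*}
The three terms are nonnegative integers. By Theorems~\ref{thm:gridexact} and~\ref{thm:stable} each has mean at most $C\eta$ on the event $N\ge n/2$, so all three vanish except with probability $C\eta$.

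\pitem{iii} Here $p=O((\log n)^{24/25})$, so $p^{O(p)}=n^{o(1)}$. The probability bound is part (ii).

\pitem{iv} Write $w_i=\lceil cX_i\rceil$ with $X_i$ uniform on $(0,1)$, and compare with the real weights $cX_i$. Except with probability $O(n^2/c)=O(1/n)$, no position of the real instance is within $2$ of another position or of a cell boundary, in the units where the capacity is $c$. The two instances then have the same signs, the same order of positions and the same cells. The algorithm returns the same $\LB$ and $\UB$ on both.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For uniform weights, and more generally for balanced instances, the integer difficulty of bin packing sits at a few peaks of a random walk. For any fixed failure probability, a number of integer variables independent of $n$ resolves it, and the rest of the packing comes from linear programming and rounding. The constants are large and have not been optimized, and we make no claim about practical speed.

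One open direction concerns the failure probability, which in polynomial time decays only as a power of $\log n$. An exact algorithm with polynomial expected time would need a much thinner tail for the size of the backdoor than Lemma~\ref{lem:size} provides. A related question is whether, in the Brownian limit of the profile, the optimal dual function has only finitely many jumps.

Another concerns densities without symmetry. The profile then has a drift, and the optimal dual function can be linear, so that its entropy is large and no margin is cheap. It would be interesting to know whether every fixed piecewise analytic density admits an algorithm that is exact with high probability and runs in polynomial time.

\appendix
\section{Proofs}\label{app:proofs}

It remains to count the rows of small depth. We first bound the probability that a walk stays below a curve.

\begin{lemma}[Persistence]\label{lem:persist}
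Let $W$ be a simple random walk started at $0$, let $A\ge1$ and $\beta>0$, and let $T\ge1$ be an integer. Then, with an absolute constant $C$,
\[
 \Prob\bigl(W_k\le A+\beta k^{3/4}\text{ for all }k\le T\bigr)\le CA\,(T^{-1/2}+\beta^2).
\]
\end{lemma}

\begin{proof}
Let $\psi(k)=A+\beta k^{3/4}$, and let $\tau$ be the first $k$ with $W_k>\psi(k)$. Put $p_k=\Prob(\tau>k)$ and $\Pi=\max_{1\le k\le T}\sqrt k\,p_k$.

The variable $1+\psi(\tau\wedge k)-W_{\tau\wedge k}$ is nonnegative, and it is at least $[-W_k]_+$ when $\tau>k$. Both the indicator of $\tau>k$ and $[-W_k]_+$ are nonincreasing functions of the independent steps, so they are nonnegatively correlated by Harris's inequality~\cite{harris}. Also $\E[-W_k]_+=\frac12\E|W_k|\ge\sqrt k/4$, by H\"older's inequality and $\E W_k^4\le3k^2$. Since $\E W_{\tau\wedge k}=0$, we obtain
\[
 \tfrac14\sqrt k\,p_k\le1+A+\beta\,\E(\tau\wedge k)^{3/4}.
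\]
For $k\le T$,
\[
 \E(\tau\wedge k)^{3/4}=\sum_{i=0}^{k-1}\bigl((i+1)^{3/4}-i^{3/4}\bigr)p_i
 \le1+\Pi\sum_{i=1}^{T}i^{-3/4}\le1+4\Pi T^{1/4}.
\]
If $\beta T^{1/4}\le1/32$, these give $\Pi/4\le3A+\Pi/8$, and so $p_T\le24A/\sqrt T$. Otherwise let $T_0=\lfloor(32\beta)^{-4}\rfloor<T$. If $T_0\ge1$, the first case gives $p_T\le p_{T_0}\le24A/\sqrt{T_0}\le CA\beta^2$. If $T_0=0$, then $\beta>1/32$ and the bound is trivial.
\end{proof}

\begin{proof}[Proof of part (ii) of Proposition~\ref{prop:depth}]
Irregular positions contribute at most $m/n\le1$ to $\E\nu(x)$, so we condition on regular positions. Fix a row $j$ and let
\[
 R=M_j-\min(S_{k_j},S_{k_{j-1}}).
\]
This depends only on the signs in cell $j$, and $\E R^2\le C\ell$ by Doob's inequality. Consider the two walks that leave the cell,
\[
 W_k=S_{k_{j-1}+k}-S_{k_{j-1}},\qquad\tilde W_k=S_{k_j-k}-S_{k_j}.
\]
They are simple random walks, independent of each other and of $R$. Their lengths are at least $(j-1)\ell/C$ and $(m-j)\ell/C$.

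After $k$ steps, either walk is in a cell $i$ with $|i-j|\le1+Ck/\ell$, and then $b(|i-j|)\le C(\sqrt\ell+k^{3/4}n^{-1/4})$. If $s_j\le x$, then $M_i\le M_j+x\,b(|i-j|)$ for every $i$. By~\eqref{eq:walk}, both walks then stay at or below $A+\beta k^{3/4}$, where
\[
 A=R+Cx\sqrt\ell,\qquad\beta=Cxn^{-1/4}.
\]
Given $R$, Lemma~\ref{lem:persist} and $j\ell\le n$ bound the probability of this for $W$ by $CAx^2/\sqrt{j\ell}$. For $j=1$, where the walk is empty, the bound holds because $A\ge\sqrt\ell$. For $\tilde W$ the same bound holds with $m+1-j$ in place of $j$. Since $\E A^2\le Cx^2\ell$,
\[
 \Prob(s_j\le x)\le\frac{Cx^6}{\sqrt{j(m+1-j)}},
\]
and the sum over $j$ is at most $Cx^6$.
\end{proof}

\end{document}
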